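# How Far Can Axes Preconditioners Be Combined? Regret Ratios on the Spectral-Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

CASPR and Shampoo precondition an $n\times n$ parameter by combining a row statistic and a column statistic of its gradients. We determine how far such combinations can be improved in online optimization over the spectral-norm ball. Our measure is the worst-case ratio between a learner's regret and the regret bound of the best fixed Kronecker-sum metric, allowing an additive constant independent of the horizon. This ratio is $\Omega(n^{1/2})$ for CASPR and $\Omega(n^{3/8})$ for Shampoo. CASPR's formula, taken at a negative exponent and run with projection, achieves $O(n^{1/4})$. We prove a matching lower bound for every learner whose prediction is a function of time, the gradient sum and the axes statistics. Replacing the axes statistics by any $q\ge n$ fixed linear measurements of the second-moment matrix still leaves a ratio of $\Omega((n^4/q)^{1/12})$. Finally, every preconditioner that is a Loewner-decreasing function of the entire second-moment matrix has ratio $\Omega(n^{1/8})$. This holds even for rank-one gradients, and even against the weaker benchmark given by the better of the two one-sided Shampoo bounds. For that benchmark and gradients of bounded rank, we construct a matching preconditioner.

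## 1 Introduction

Full-matrix Adagrad (Duchi et al., 2011) stores $H_t=\sum_{s\le t}g_sg_s^\top$, which has $n^4$ entries for an $n\times n$ layer. Duvvuri et al. (2024) reduce this cost in two steps. They project $H_t$ onto sparse structures, which yields the axes statistics $L_t=\sum_{s\le t} G_sG_s^\top$ and $R_t=\sum_{s\le t} G_s^\top G_s$. They then combine the two into a preconditioner, CASPR, that lies between Shampoo (Gupta et al., 2018) and a multiple of the full-matrix preconditioner in Loewner order. Their regret analysis uses the fact that this preconditioner decreases as $H_t$ grows.

There are three ways to try to improve this design: choose a better combination, choose better projections, or keep all of $H_t$ and require only monotonicity. We prove lower bounds for all three.

We work on the spectral-norm ball, as recent analyses of Shampoo do (Xie et al., 2025; Jiang et al., 2026). On the Frobenius ball, a scalar adaptive step size already matches the original CASPR bound up to a constant.

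**Contributions**: The table lists our bounds on the ratio of Definition 3.1. The lower bounds concern actual regret. The upper bounds are attained by projected dual averaging.

| Learner | Ratio | Theorem |
|---|---|---|
| CASPR; one-sided Shampoo | $\Theta(n^{1/2})$ | 4.2 |
| Shampoo | $\Theta(n^{3/8})$ | 4.2 |
| Best function of time, the gradient sum and $(L_t,R_t)$ | $\Theta(n^{1/4})$ | 4.1, 5.3 |
| The same, with any $q\ge n$ fixed linear statistics of $H_t$ in place of $(L_t,R_t)$ | $\Omega((n^4/q)^{1/12})$ | 5.3 |
| Any monotone preconditioner computed from $H_t$ | $\Omega(n^{1/8})$ | 5.4 |

In this measure, moving from Shampoo towards full-matrix Adagrad along CASPR's family costs a polynomial factor, and moving in the opposite direction is optimal. We also show that the exponent $1/8$ is exact when gradients have bounded rank and the benchmark is the better one-sided bound (Theorem 5.5).

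**Notation and Standard Matrix Identities.** Throughout, $n\ge2$. Lowercase $g,w,z$ are the row-major vectorizations of $G,W,Z\in\mathbb R^{n\times n}$, and $e_{ij}=e_i\otimes e_j$. We write $A\oplus B=A\otimes I+I\otimes B$, $\|\cdot\|_*$ for the nuclear norm, and $\mathcal B=\{W:\|W\|_{\rm op}\le1\}$. The partial traces $L(H),R(H)$ are defined by $\operatorname{tr}(L(H)A)=\operatorname{tr}(H(A\otimes I))$ and $\operatorname{tr}(R(H)B)=\operatorname{tr}(H(I\otimes B))$, so that $L_t=L(H_t)$ and $R_t=R(H_t)$. For $A,B\succeq0$ and $X\succ0$,
$$\max_{W\in\mathcal B}w^\top(A\oplus B)w\le\operatorname{tr}A+\operatorname{tr}B,\qquad \max_{W\in\mathcal B}w^\top X^{-1}w\ge\frac{\operatorname{tr}X^{-1}}n\ge\frac{n^3}{\operatorname{tr}X}.\tag{1}$$
The second chain follows by averaging over orthogonal $W$ and applying Cauchy–Schwarz.

## 2 Related Work

**Adaptive regularization methods.** One-sided Shampoo has regret $O(\operatorname{tr}L_T^{1/2})$ on $\mathcal B$ (Xie et al., 2025; An et al., 2025). Jiang et al. (2026) identify this as the strongest known guarantee, and attain it with learners that store the gradient sum and $L_t$. The guarantee can exceed our benchmark by a factor of order $\sqrt n$, whichever side is used. Theorem 4.1 reduces the worst-case factor to $n^{1/4}$. Comparison with the best metric in hindsight goes back to McMahan & Streeter (2010).

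**Sufficient statistics.** Foster et al. (2018) construct learners that keep only additive statistics of the data. We bound from below how many quadratic statistics are needed. In the related supervised protocol, Foster et al. (2017) come within $O(\log^2n)$ of the empirical Rademacher complexity, up to a term logarithmic in the horizon. They do not restrict the learner to such statistics.

**Techniques.** Our main adversary is modelled on weak Brownian motions (Föllmer et al., 2000), which have Brownian marginals without being martingales. The averaging in Theorem 5.4(a) follows the method of Immorlica et al. (2008) for cross-monotonic cost sharing. The fixed point in Theorem 5.5 is analogous to Lewis weights (Cohen & Peng, 2015).

## 3 Kronecker Sum Based Benchmark and Preconditioner

In round $t$, the learner predicts $W_t$ and receives $G_t$ with $\|G_t\|_{\rm op}\le1$. Put $S_t=\sum_{s\le t}G_s$. The regret is
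$$\operatorname{Reg}_T=\max_{W\in\mathcal B}\sum_{t\le T}\langle G_t,W_t-W\rangle=\sum_{t\le T}\langle G_t,W_t\rangle+\|S_T\|_*.$$
Upper bounds extend to convex losses by linearization. By (1), gradient descent from zero with the best fixed preconditioner $(A\oplus B)^{-1}$ has the regret bound $K(H_T)$, where
$$K(H)=\inf_{A,B\succ0}\tfrac12\Big(\operatorname{tr}A+\operatorname{tr}B+\operatorname{tr}\big(H(A\oplus B)^{-1}\big)\Big).\tag{2}$$

Up to a constant, no guarantee in terms of $H_T$ can be smaller. The quantity $g^\top(A\oplus B)^{-1}g$ is the minimum of $\operatorname{tr}(Y^\top A^{-1}Y)+\operatorname{tr}(ZB^{-1}Z^\top)$ over $G=Y+Z$. Hence
$$K(H_T)=\inf_{G_t=Y_t+Z_t}\operatorname{tr}\Big(\sum_t Y_tY_t^\top\Big)^{1/2}+\operatorname{tr}\Big(\sum_t Z_t^\top Z_t\Big)^{1/2}.$$
The noncommutative Khintchine inequality bounds this by $\sqrt3\,\mathbb E\|\sum_t\varepsilon_tG_t\|_*$ for independent uniform signs (Lust-Piquard & Pisier, 1991; Haagerup & Musat, 2007, Theorem 2.11). So every learner has expected regret at least $K(H_T)/\sqrt3$ on $(\varepsilon_tG_t)$. Our proofs do not use this fact.

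**Definition 3.1** (ratio). A learner is *$\rho$-competitive* if there is $c\ge0$ such that $\operatorname{Reg}_T\le\rho K(H_T)+c$ for every $T$ and every gradient sequence. The constant $c$ may depend on $n$ and on the learner. The learner's *ratio* is the infimum of such $\rho$.

A *monotone rule* is a map $F$ from positive semidefinite (PSD) to positive definite $n^2\times n^2$ matrices such that $H\preceq H'$ implies $F(H)\succeq F(H')$. It includes the step size and damping. With $X_t=F(H_t)$ and $w_1=0$, it can be run in either of two forms:
$$w_{t+1}=\Pi_t(w_t-X_tg_t)\quad\text{(descent)},\qquad w_{t+1}=\Pi_t(-X_ts_t)\quad\text{(dual averaging)}.$$
Here $\Pi_t$ is the projection onto $\mathcal B$ in the norm of $X_t^{-1}$. Our lower bounds for monotone rules hold in both forms, and also without projection, as in Algorithm 1 of Duvvuri et al.

Let $\tilde L_t=L_t+\epsilon I$ and $\tilde R_t=R_t+\epsilon I$. Duvvuri et al. introduce, for $p\ge1$, the family
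$$Y_t(p)=\Big(\big(\tilde L_t^{-1/(4p)}\oplus\tilde R_t^{-1/(4p)}\big)/2\Big)^{2p}.$$
CASPR is $Y_t(1)$, and Shampoo is the limit $Y_t(\infty)=\tilde L_t^{-1/4}\otimes\tilde R_t^{-1/4}$. We continue the family to negative $p$. Up to a factor of two, $p=-1/2$ gives the following method.

---
**Algorithm 1** Harmonic combination of axes preconditioners

1. Set $W_1=0$ and $\tilde L_0=\tilde R_0=I$.
2. For $t=1,2,\dots$, receive $G_t$ and:
   - set $\tilde L_t=\tilde L_{t-1}+G_tG_t^\top$ and $\tilde R_t=\tilde R_{t-1}+G_t^\top G_t$;
   - set $X_t=\eta(\tilde L_t^{1/2}\oplus\tilde R_t^{1/2})^{-1}$;
   - take a projected step in the chosen form.
---

Applying $X_t$ costs $O(n^3)$ operations in the eigenbases of $\tilde L_t$ and $\tilde R_t$. The projection is an additional cost. The analysis rests on a Loewner comparison with an arbitrary Kronecker sum, which need not commute with the statistics.

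**Lemma 3.2** (comparison with any Kronecker sum). *For $L,R,A,B\succ0$,*
$$(L^{1/2}\oplus R^{1/2})^{-1}\preceq(A\oplus B)^{-1}+\big(L^{-1/2}-(L+A^2)^{-1/2}\big)\oplus\big(R^{-1/2}-(R+B^2)^{-1/2}\big).$$
*Consequently, Algorithm 1 satisfies*
$$\sum_{t\le T}g_t^\top(\tilde L_t^{1/2}\oplus\tilde R_t^{1/2})^{-1}g_t\le2\sqrt2\,K(H_T).\tag{3}$$

See Appendix A.2 for the proof.

## 4 Regret Guarantees

**Theorem 4.1** (regret of Algorithm 1). *Let $\Gamma=\operatorname{tr}\tilde L_T^{1/2}+\operatorname{tr}\tilde R_T^{1/2}$. In either projected form,*
$$\operatorname{Reg}_T\le2\Gamma/\eta+2\eta K(H_T).$$
*For $\eta=\sqrt2\,n^{1/4}$, this gives $\operatorname{Reg}_T\le6n^{1/4}K(H_T)+3n^{3/4}$.*

### 4.1 Comparison with CASPR and Shampoo

**Theorem 4.2** (ratios along the CASPR family). *Let $2p$ be a fixed nonzero integer, or let $p=\infty$. With the best step size and damping, projected dual averaging with $X_t=\eta Y_t(p)$ has ratio*
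$$\Theta(n^{1/2})\ \text{ if }0<p<\infty,\qquad\Theta(n^{3/8})\ \text{ if }p=\infty,\qquad\Theta(n^{1/4})\ \text{ if }p<0.$$
*The constants may depend on $p$. For one-sided Shampoo, $X_t=\eta\tilde L_t^{-1/2}\otimes I$, the ratio is $\Theta(n^{1/2})$. The lower bounds hold for all $\eta,\epsilon>0$, in both forms, with or without projection, and with rank-one gradients.*

Both theorems are proved in Appendix A.4. The hard statistic is supported on the first row and the first column. Each light row or column crosses a heavy one. At such a crossing CASPR takes its step size from the light axis, whereas Algorithm 1 takes it from the heavy axis.

## 5 Lower Bounds

### 5.1 Learners That Store Linear Statistics

Fix a linear map $\Lambda$ from symmetric $n^2\times n^2$ matrices to $\mathbb R^q$. A *$\Lambda$-learner* predicts
$$W_{t+1}=\Phi_t(S_t,\Lambda H_t)\in\mathcal B,$$
where the $\Phi_t$ are arbitrary Borel functions. They may depend on the horizon, provided $c$ does not. They may also depend on a random seed, since averaging over the seed preserves expected regret on every fixed sequence. The map $\Lambda$ is not random. The dual averaging form of Algorithm 1 is a $\Lambda$-learner with $\Lambda=(L,R)$.

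**Lemma 5.1** (indistinguishable statistics). *Let $H^0,H^1\succeq0$ satisfy $\Lambda H^0=\Lambda H^1$. Let $\theta\in[0,1]$ and $z\sim\mathcal N(0,(1-\theta)H^0+\theta H^1)$. If a $\Lambda$-learner is $\rho$-competitive, then*
$$\mathbb E\|Z\|_*\le\rho\big((1-\theta)K(H^0)+\theta K(H^1)\big).$$

The proof is in Appendix A.5. Independent gradients with covariance $H^0$ or $H^1$ would not suffice, because $S_t$ could reveal which was used. We add a drift to each of the two processes so that $S_t$ has the same law under both. The two drifts cancel in the mixture, so the learner cannot profit from them.

We next find pairs with equal statistics and very different values of $K$. Call $\Lambda$ *$k$-blind*, for $1\le k\le n$, if there are PSD matrices $H^0,H^1$ with
$$\Lambda H^0=\Lambda H^1,\qquad K(H^0)\le4\sqrt k,\qquad H^1\succeq\frac I{2n^2},\qquad\operatorname{tr}H^1\le6.$$
Let $\Lambda^{\rm rc}$ record all entries $H_{(i,j),(i',j')}$ with $i=i'$ or $j=j'$. These $\Theta(n^3)$ numbers determine the axes statistics, their blocked versions, and the full second-moment matrix of each individual row and column.

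**Lemma 5.2** (blindness of linear statistics). *The map $\Lambda^{\rm rc}$ is $1$-blind. For an integer $1\le k\le n$, every $\Lambda$ with $q\le k^3n$ is $k$-blind.*

*Proof.* For orthogonal projections $P,P'$ of rank $k$, put
$$\Delta=\Big(\frac Pk-\frac In\Big)\otimes\Big(\frac{P'}k-\frac In\Big)=\frac{P\otimes P'}{k^2}+\frac I{n^2}-\frac{P\oplus P'}{kn}.$$
Let $E$ be the Frobenius projection of $\Delta$ onto $(\ker\Lambda)^\perp$, within the symmetric matrices. We first choose $P,P'$ so that $\|E\|_F^2\le4k/n^3$.

For $\Lambda^{\rm rc}$, take $P=P'=\mathbf1\mathbf1^\top/n$. Both factors of $\Delta$ have zero diagonal, so $E=0$.

In general, draw $P,P'$ independently and uniformly. Conjugation by $O(n)$ acts irreducibly on the traceless symmetric matrices, a space of dimension at least $n^2/2$. The second-moment operator of $P/k-I/n$ is therefore scalar on that space. Its trace is at most $1/k$, so its norm is at most $2/(kn^2)$. By independence, the second-moment operator of $\Delta$ has norm at most $4/(k^2n^4)$. Thus $\mathbb E\|E\|_F^2\le4q/(k^2n^4)\le4k/n^3$, and some choice works.

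Now define
$$H^0=\frac{P\oplus P'}{kn}+\frac{n^2}2E^2,\qquad H^1=\frac{P\otimes P'}{k^2}+\frac I{2n^2}+\frac12\Big(\frac In-nE\Big)^2.$$
Then $H^0\succeq0$, $H^1\succeq I/(2n^2)$, and $H^1-H^0=\Delta-E\in\ker\Lambda$. Lemma A.1 gives $K(H^0)\le2\sqrt k+\sqrt{2k}$. Since $n\|E\|_F\le2$, we also have $\operatorname{tr}H^1\le1+\frac12+\frac92=6$. $\square$

**Theorem 5.3** (limits of projecting and combining). *Consider a $\Lambda$-learner, or a monotone rule that depends on $H$ only through $\Lambda H$. If $\Lambda$ is $k$-blind, its ratio is at least $(n/k)^{1/4}/16$. In particular:*

*(a) For $\Lambda=(L,R)$, and even for $\Lambda=\Lambda^{\rm rc}$, the ratio is at least $n^{1/4}/16$.*

*(b) For any $\Lambda$ with $n\le q\le n^4$, the ratio is at least $(n^4/q)^{1/12}/20$.*

The proof is in Appendix A.6. Part (a) matches Theorem 4.1. By part (b), a constant ratio in these classes would require $\Omega(n^4)$ statistics, although the benchmark preconditioner has only $n^2+n$ parameters.

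### 5.2 Monotone Functions of the Full-Matrix Statistic

Monotone rules face a polynomial loss even with unlimited memory. To show this, we use the weaker benchmark
$$K_1(H)=\min\{\operatorname{tr}L(H)^{1/2},\operatorname{tr}R(H)^{1/2}\}\ge K(H).$$
The *ratio against $K_1$* is defined by replacing $K$ with $K_1$ in Definition 3.1.

An unrestricted learner has constant ratio against $K_1$. It runs both one-sided methods and learns their mixing weight in $[0,1]$ by scalar Adagrad. The extra regret is $O\big((\sum_t\|G_t\|_*^2)^{1/2}\big)$, which is $O(K(H_T))$ by (1) and Cauchy–Schwarz.

**Theorem 5.4** (price of monotonicity). *Even when all gradients have rank at most one:*

*(a) Every monotone rule has ratio at least $n^{1/8}/4$ against $K_1$, and hence against $K$.*

*(b) A monotone rule that depends only on $(L,R)$ has ratio at least $n^{1/4}/3$ against $K_1$.*

**Theorem 5.5** (a matching monotone rule). *For each $1\le r\le n$, there is a monotone rule whose projected dual averaging form has ratio at most $7(nr)^{1/8}$ against $K_1$, on sequences of gradients of rank at most $r$.*

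The proofs are in Appendices A.7 and A.8. For bounded rank, the best ratio of a monotone rule against $K_1$ is therefore $\Theta(n^{1/4})$ with the axes statistics and $\Theta(n^{1/8})$ with the full statistic.

## 6 Conclusions and Future Work

On the spectral-norm ball, changing CASPR's exponent improves its ratio from $n^{1/2}$ to $n^{1/4}$. Neither a monotone combination of the axes statistics nor an arbitrary function of them and the gradient sum achieves a smaller order.

We have not determined whether the exponent $1/12$ is sharp. We also do not know whether $1/8$ is sharp against $K$, or for gradients of unbounded rank. Our lower bounds do not cover exponential moving averages, randomized or nonlinear sketches, or accumulators that are updated using the current preconditioner. They therefore point to such mechanisms as candidates for further gains.

## A Appendix

### A.1 Properties of the Benchmark

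**Lemma A.1.** *On PSD matrices, $K$ is continuous, Loewner increasing and subadditive, and $K(\tau H)=\sqrt\tau K(H)$. Moreover,*
$$\sqrt{\operatorname{tr}H}\le K(H)\le\operatorname{tr}L(H)^{1/2}\le\sqrt{n\operatorname{tr}H},$$
*and the same holds with $R$ in place of $L$.*

*Proof.* Optimizing the common scale of $A,B$ in (2) gives
$$K(H)^2=\inf_{A,B\succ0}(\operatorname{tr}A+\operatorname{tr}B)\operatorname{tr}\big(H(A\oplus B)^{-1}\big).\tag{4}$$
This proves monotonicity and homogeneity. It also proves the first inequality, because $\|A\oplus B\|_{\rm op}\le\operatorname{tr}A+\operatorname{tr}B$. For subadditivity, use $(A+A',B+B')$ in (2). For the second inequality, take $A=(L(H)+\delta I)^{1/2}$ and $B=\delta I$, and let $\delta\to0$. The third is Cauchy–Schwarz. Together, these properties give $|K(H)-K(H')|\le\sqrt{n\|H-H'\|_*}$. $\square$

We also use the standard bounds for projected steps with $X_0\succeq X_1\succeq\cdots\succ0$ (Duchi et al., 2011, Propositions 2 and 3). For dual averaging, the regret against $W\in\mathcal B$ is at most
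$$\tfrac12w^\top X_T^{-1}w+\tfrac12\sum_tg_t^\top X_{t-1}g_t.\tag{5}$$
For descent, reading $X_0^{-1}$ as $0$, it is at most
$$\tfrac12\sum_t(w_t-w)^\top(X_t^{-1}-X_{t-1}^{-1})(w_t-w)+\tfrac12\sum_tg_t^\top X_tg_t.\tag{6}$$

### A.2 Proof of Lemma 3.2

For $\lambda>0$, let
$$U=(\lambda^2I+L)^{-1},\quad U'=(\lambda^2I+L+A^2)^{-1},\quad V=(\lambda^2I+R)^{-1},\quad V'=(\lambda^2I+R+B^2)^{-1}.$$
We have $U'\preceq U\preceq\lambda^{-2}I$, and likewise for $V$. Therefore
$$\begin{aligned}U\otimes V&=U'\otimes V'+(U-U')\otimes V+U'\otimes(V-V')\\&\preceq(\lambda^2I+A^2)^{-1}\otimes(\lambda^2I+B^2)^{-1}+\lambda^{-2}\big[(U-U')\oplus(V-V')\big].\end{aligned}$$
Multiply by $2\lambda^2/\pi$ and integrate over $\lambda$. Each term is evaluated in its own eigenbasis using
$$\frac2\pi\int_0^\infty\frac{\lambda^2\,d\lambda}{(\lambda^2+a^2)(\lambda^2+b^2)}=\frac1{a+b}\qquad(a>0,\ b\ge0).$$
This gives the Loewner inequality.

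For (3), set $\psi(L)=2\operatorname{tr}\big(L^{1/2}-(L+A^2)^{1/2}\big)\le0$. Its gradient is
$$L^{-1/2}-(L+A^2)^{-1/2}=\frac2\pi\int_0^\infty(U-U')\,d\lambda.$$
Its second derivative in a symmetric direction $D$ is $\frac2\pi\int_0^\infty[\operatorname{tr}(U'DU'D)-\operatorname{tr}(UDUD)]\,d\lambda$. This is nonpositive because $0\preceq U'\preceq U$. Hence $\psi$ is concave, and
$$\sum_t\operatorname{tr}\big(\nabla\psi(\tilde L_t)G_tG_t^\top\big)\le\psi(\tilde L_T)-\psi(I)\le2\operatorname{tr}A.$$
The same argument applies to the columns. The left side of (3) is thus at most $2\operatorname{tr}A+2\operatorname{tr}B+\operatorname{tr}(H_T(A\oplus B)^{-1})$. Optimizing over $A,B$ and using (4) finishes the proof. $\square$

### A.3 Necessary Conditions for Monotone Rules

The next lemma shows that both terms of the usual regret bound are actually incurred.

**Lemma A.2.** *Let a monotone rule $F$ be $\rho$-competitive, in either form, with or without projection. Put $F_\tau(H)=\sqrt\tau F(\tau H)$. For every nonzero $H\succeq0$, every $\rho'>\rho$ and all large $\tau$,*
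$$\operatorname{tr}(HF_\tau(H))\le2\rho'K(H),\qquad\max_{W\in\mathcal B}w^\top F_\tau(H)^{-1}w\le2\rho'K(H).$$
*The same statement holds with $K_1$ as the benchmark. If $H$ is diagonal, competitiveness is needed only on gradients of rank at most one.*

*Proof.* We show that $\operatorname{tr}(HF(H))$ and $\max_{W\in\mathcal B}w^\top F(H)^{-1}w$ are both at most $2\rho K(H)+2c$. Applying this to $\tau H$ gives the lemma.

*First bound.* Write $H=\sum_ah_ah_a^\top$, using coordinate directions if $H$ is diagonal. For each $a$, present $N$ consecutive pairs $g,-g$ with $g=h_a/\sqrt{2N}$. At the end, the gradient sum is zero and the statistic is $H$.

Without projection, a pair in rounds $t,t+1$ moves the descent iterate by $-(X_t-X_{t+1})g$ and returns the dual averaging iterate to zero. Monotonicity gives $\sum_t\|X_t-X_{t+1}\|_{\rm op}\le\operatorname{tr}F(0)$. All iterates are therefore $O(N^{-1/2})$, and projection is inactive for large $N$. In both forms, the loss on a pair is $g^\top X_tg\ge g^\top F(H)g$. The regret is thus at least $\frac12\operatorname{tr}(HF(H))$.

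*Second bound.* The monotone function $\delta\mapsto\operatorname{tr}F(H+\delta I)$ has arbitrarily small continuity points $\delta>0$. Fix one, and put $H'=H+\delta I$ and $X=F(H')$. Take $W$ with $\|W\|_{\rm op}<1$, and let $u=X^{-1}w$.

First build $H'$ by pairs as above, at nonnegative loss. Then present $N$ sweeps, each consisting of the $n^2$ gradients $-u_{ij}e_{ij}/N$. During the sweeps, $H'\preceq H_t\preceq H'+(\|u\|^2/N)I$. By the choice of $\delta$, we get $X_t=X+o(1)$ uniformly as $N\to\infty$.

The sum of the gradient norms over all sweeps is $\|u\|_1$. So in both forms, $w_t=(\ell/N)w+o(1)$ throughout sweep $\ell$, and projection remains inactive. The regret against $W$ on the sweeps tends to
$$\tfrac12u^\top w=\tfrac12w^\top X^{-1}w\ge\tfrac12w^\top F(H)^{-1}w.$$
The final statistic tends to $H'$. Let $\delta\to0$ and take the supremum over $W$.

We used only continuity, positivity and homogeneity of $K$, which $K_1$ shares. $\square$

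### A.4 Proofs of Theorems 4.1 and 4.2

By the binomial theorem, $Y_t(p)$ for $p>0$ is a positive combination of matrices $\tilde L_t^{-x}\otimes\tilde R_t^{-y}$ with $x,y\ge0$ and $x+y=1/2$. For $p<0$, its inverse is a positive combination of the matrices $\tilde L_t^x\otimes\tilde R_t^y$. Hence all the rules in these theorems are monotone.

For the upper bounds, take $\epsilon=1$. Then $\tilde L_t\preceq2\tilde L_{t-1}$ and $\tilde R_t\preceq2\tilde R_{t-1}$, so $X_{t-1}\preceq\sqrt2X_t$. Write $K=K(H_T)$. Lemma A.1 gives $\Gamma\le2\sqrt nK+2n$.

**Proof of Theorem 4.1.** By (1) and (3), the bound (5) is at most $\Gamma/(2\eta)+2\eta K$. In (6), each $X_t^{-1}-X_{t-1}^{-1}$ is a Kronecker sum of PSD matrices, and $\|W_t-W\|_{\rm op}\le2$. So (6) is at most $2\Gamma/\eta+\sqrt2\eta K$. Substituting $\eta$ and the bound on $\Gamma$ gives the last claim. $\square$

**Proof of Theorem 4.2.** Let $a,b$ be eigenvalues of $\tilde L_t^{1/2},\tilde R_t^{1/2}$. The corresponding eigenvalue $y_p(a,b)$ of $Y_t(p)$ is the power mean of $1/a$ and $1/b$ of order $1/(2p)\in[-1,1]$. Thus
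$$\frac2{a+b}\le y_p(a,b)\le\frac12\Big(\frac1a+\frac1b\Big).$$

*Upper bounds.* The left inequality, (1) and (5) give
$$\operatorname{Reg}_T\le\frac\Gamma{4\eta}+\frac{\eta\alpha}{\sqrt2},\qquad\text{where }\alpha=\sum_tg_t^\top Y_t(p)g_t.$$
Concavity of $L\mapsto\operatorname{tr}L^{1/2}$ gives
$$\sum_t\operatorname{tr}(G_t^\top\tilde L_t^{-1/2}G_t)\le2\operatorname{tr}\tilde L_T^{1/2},\tag{7}$$
and likewise for the columns. There are three cases.

- For $0<p<\infty$, the right inequality and (7) give $\alpha\le\Gamma$. Take $\eta=1$.
- For $p=\infty$, we have $2(ab)^{-1/2}\le n^{1/4}/(a+b)+n^{-1/4}(1/a+1/b)$. By (3) and (7), $\alpha\le\sqrt2n^{1/4}K+n^{-1/4}\Gamma$. Take $\eta=n^{1/8}$.
- For $p<0$, we have $y_p(a,b)\le2^{2|p|+1}/(a+b)$, so $\alpha=O_p(K)$ by (3). Take $\eta=n^{1/4}$.

For one-sided Shampoo, (1), (5) and (7) with $\eta=1$ give regret $O(\Gamma)$.

*Lower bounds.* Let $P=e_1e_1^\top$ and $H=P\oplus P$. Then $H$ is diagonal, $L(H)=R(H)=I+nP$, and $K(H)\le2\sqrt n$ by Lemma A.1. As $\tau\to\infty$, $F_\tau(H)$ tends to $\eta Y$, where $Y$ is the undamped preconditioner at $H$.

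Put $y=y_p(\sqrt{n+1},1)$. Then $\operatorname{tr}(HY)\ge2(n-1)y$, and $W=I-P$ has $w^\top Y^{-1}w=n-1$. Multiplying the two inequalities of Lemma A.2 gives
$$16\rho^2n\ge2(n-1)^2y,\qquad\text{so}\qquad\rho^2\ge ny/32.$$
In the three cases, respectively, $y\ge4^{-p}$, $y=(n+1)^{-1/4}$ and $y\ge(n+1)^{-1/2}$. For one-sided Shampoo, $\operatorname{tr}(HY)\ge n-1$, and the same $W$ gives $\rho^2\ge n/64$. $\square$

### A.5 Proof of Lemma 5.1

Both sides are continuous and homogeneous of degree $1/2$ in $(H^0,H^1)$. Adding a small multiple of $I$ to both matrices, we may assume $H^0,H^1\succ0$. By scaling, it suffices to prove the inequality with $c$ added on the right. Constants in $O(\cdot)$ below may depend on $n,\rho,\theta,H^0,H^1$.

**Two processes with the same marginals.** Draw $a\in\{0,1\}$ with $\Pr(a=1)=\theta$. Put
$$\Sigma=\mathbb EH^a,\qquad C_a=(\Sigma-H^a)/2,\qquad V_{a,j}=H^a-C_a\Sigma^{-1}C_a/j.$$
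Then $\mathbb EC_a=0$. Fix $j_0\ge1$ so that $V_{a,j}\succeq0$ for both values of $a$ and all $j\ge j_0$. Given $a$, draw independent vectors $z_{j_0}\sim\mathcal N(0,j_0\Sigma)$ and $\xi_j\sim\mathcal N(0,V_{a,j})$, and set
$$\mu_j=C_a\Sigma^{-1}z_j/j,\qquad y_j=\mu_j+\xi_j,\qquad z_{j+1}=z_j+y_j.$$
Given $a$, these vectors are jointly Gaussian and centered. If $z_j$ has covariance $j\Sigma$, then $y_j$ has covariance $H^a$ and cross-covariance $C_a$ with $z_j$. So $z_{j+1}$ has covariance $j\Sigma+2C_a+H^a=(j+1)\Sigma$.

By induction, $z_j\sim\mathcal N(0,j\Sigma)$ under both values of $a$. Each single $z_j$ is therefore independent of $a$, which gives
$$\mathbb E[\mu_j\mid z_j]=0.\tag{8}$$
Also, $\mu_j$ has $L^4$ norm $O(j^{-1/2})$.

**The gradient sequence.** Fix $\delta\in(0,1)$ and a large $N$. Draw $v_1,\dots,v_{n^2}$ uniformly from the Euclidean unit ball of $\mathbb R^{n^2}$, independently of each other and of the process. Present
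$$\delta v_1,\,-\delta v_1,\,\dots,\,\delta v_{n^2},\,-\delta v_{n^2},\qquad\frac{z_{j_0}}{\sqrt N},\ \frac{y_{j_0}}{\sqrt N},\ \dots,\ \frac{y_{N-1}}{\sqrt N}.$$
The initial pairs sum to zero and contribute $Q=2\delta^2\sum_iv_iv_i^\top$ to the statistic. The law of $Q$ is absolutely continuous with respect to a nondegenerate Wishart law. It thus has a density $\varphi$ on the symmetric matrices.

When the gradient sum reaches $z_j/\sqrt N$, the statistic is $Q+(j/N)H^a+D_j$, where
$$D_j=\frac1N\Big(z_{j_0}z_{j_0}^\top-j_0H^a+\sum_{i=j_0}^{j-1}(y_iy_i^\top-H^a)\Big).$$
Each summand equals $\xi_i\xi_i^\top-V_{a,i}$ plus a remainder of $L^2$ norm $O(i^{-1/2})$. Given $a$, the terms $\xi_i\xi_i^\top-V_{a,i}$ are independent and centered, with bounded variance. It follows that
$$\max_{j_0\le j\le N}\mathbb E\|D_j\|_F^2=O(1/N).\tag{9}$$

**The learner's loss.** Let $\Phi$ be the prediction function used against $y_j/\sqrt N$, and define
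$$\Psi_j(z,D)=\mathbb E_Q\,\Phi\big(z/\sqrt N,\ \Lambda(Q+(j/N)H^0+D)\big).$$
The noise $\xi_j$ is centered given the past, $Q$ is independent of the process, and $\Lambda H^a=\Lambda H^0$. Hence the expected loss in this round is $N^{-1/2}\,\mathbb E\langle\mu_j,\Psi_j(z_j,D_j)\rangle$.

Put $\omega(D)=\int|\varphi(x-D)-\varphi(x)|\,dx$. Then $\omega\le2$, and $\omega(D)\to0$ as $D\to0$ by continuity of translation in $L^1$. Since $\Phi$ takes values in $\mathcal B$,
$$\|\Psi_j(z,D)-\Psi_j(z,0)\|_F\le\sqrt n\,\omega(D).$$
By (8), $\mathbb E\langle\mu_j,\Psi_j(z_j,0)\rangle=0$. By Cauchy–Schwarz and (9), the total expected loss in these rounds has absolute value at most
$$N^{-1/2}\sum_{j_0\le j<N}O(j^{-1/2})\cdot\max_j\big(\mathbb E\,\omega(D_j)^2\big)^{1/2}=o(1)$$
as $N\to\infty$ with $\delta$ fixed. The first $2n^2+1$ rounds contribute $O(\delta)+o(1)$. The final gradient sum has law $\mathcal N(0,\Sigma)$. Therefore
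$$\mathbb E\operatorname{Reg}_T\ge\mathbb E\|Z\|_*-O(\delta)-o(1).$$

**Applying the guarantee.** By Gaussian tail bounds, the probability that some gradient has norm above one is at most $Ne^{-\Omega(N)}$. Since $|\operatorname{Reg}_T|\le2\sum_t\|G_t\|_*$, we have $\mathbb E\operatorname{Reg}_T^2=O(N)$. That event therefore contributes $o(1)$ to the expected regret. On its complement the guarantee applies, with $H_T=Q+H^a+D_N$. Lemma A.1 and (9) give
$$\mathbb E\operatorname{Reg}_T\le\rho\,\mathbb EK(H^a)+c+O(\delta)+o(1).$$
Let $N\to\infty$ and then $\delta\to0$. $\square$

### A.6 Proof of Theorem 5.3

Take $H^0,H^1$ from the definition of $k$-blindness. Lemma A.1 gives $K(H^1)\le\sqrt{6n}$.

*$\Lambda$-learners.* A standard Gaussian $n\times n$ matrix $Z_0$ satisfies $\mathbb E\|Z_0\|_F^2=n^2$ and $\mathbb E\operatorname{tr}\big((Z_0Z_0^\top)^2\big)=n^2(2n+1)$. Hölder's inequality for its singular values gives $\mathbb E\|Z_0\|_*\ge n^{3/2}/\sqrt3$.

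Apply Lemma 5.1 with $\theta=\sqrt{k/n}$. The covariance of $z$ dominates $\theta I/(2n^2)$, so Jensen's inequality gives $\mathbb E\|Z\|_*\ge\sqrt{\theta n/6}$. Thus
$$(kn)^{1/4}/\sqrt6\le\rho(4+\sqrt6)\sqrt k,$$
and $\rho\ge(n/k)^{1/4}/16$.

*Monotone rules.* Let $X=F_\tau(H^0)=F_\tau(H^1)$. For $\rho'>\rho$ and large $\tau$, Lemma A.2 and (1) give
$$\frac{\operatorname{tr}X}{2n^2}\le2\rho'\sqrt{6n},\qquad\frac{n^3}{\operatorname{tr}X}\le8\rho'\sqrt k.$$
Multiplying yields $\rho'^2\ge\sqrt{n/k}/(32\sqrt6)$, which suffices.

Part (a) now follows from Lemma 5.2. For part (b), use that lemma with $k=\lceil(q/n)^{1/3}\rceil\le2(q/n)^{1/3}$. $\square$

### A.7 Proof of Theorem 5.4

Suppose $F$ is $\rho$-competitive against $K_1$. Fix $\rho'>\rho$, and take $\tau$ large enough for Lemma A.2 to apply to the finitely many diagonal matrices below. For a row $i$ and a set $J$ of columns, let $H_{i,J}=\sum_{j\in J}e_{ij}e_{ij}^\top$. Since $K_1(H_{i,J})\le\sqrt{|J|}$,
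$$\sum_{j\in J}e_{ij}^\top F_\tau(H_{i,J})e_{ij}\le2\rho'\sqrt{|J|}.\tag{10}$$

**(a)** Let $k=\lfloor\sqrt n\rfloor$ and $m=n-k\ge n/2$. For a uniformly random permutation $\pi$ of the columns, define
$$J_i=\{\pi(i),\pi(m+1),\dots,\pi(n)\}\quad(i\le m),\qquad H^\pi=\sum_{i\le m}H_{i,J_i}.$$
Each of the first $m$ rows has $k$ shared columns and one private column. Hence $K_1(H^\pi)\le\operatorname{tr}R(H^\pi)^{1/2}=k\sqrt m+m\le2n$.

Put $X=F_\tau(H^\pi)$ and $x_i=e_{i\pi(i)}^\top Xe_{i\pi(i)}$. Monotonicity gives $X\preceq F_\tau(H_{i,J_i})$. Given $J_i$, the column $\pi(i)$ is uniform in $J_i$. So (10) implies $\mathbb Ex_i\le2\rho'/\sqrt{k+1}$. Fix a permutation with $\sum_ix_i\le2\rho'm/\sqrt{k+1}$.

For any signs $\varepsilon_i$, the matrix $\sum_{i\le m}\varepsilon_ie_ie_{\pi(i)}^\top$ lies in $\mathcal B$. Averaging over the signs and applying Lemma A.2 gives
$$4\rho'n\ge\sum_{i\le m}e_{i\pi(i)}^\top X^{-1}e_{i\pi(i)}\ge\sum_{i\le m}\frac1{x_i}\ge\frac{m\sqrt{k+1}}{2\rho'}.$$
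Thus $\rho'^2\ge n^{1/4}/16$.

**(b)** Let $H'_i=H_{i,[n]}+n\sum_{i'\ne i}e_{i'1}e_{i'1}^\top$. For every $i$,
$$L(H_i')=nI,\qquad R(H_i')=I+n(n-1)e_1e_1^\top,\qquad K_1(H_i')\le2n.$$
So $X=F_\tau(H_i')$ does not depend on $i$, and $X\preceq F_\tau(H_{i,[n]})$ for every $i$. Summing (10) over the rows gives $\operatorname{tr}X\le2\rho'n^{3/2}$. Lemma A.2 and (1) give $n^3/\operatorname{tr}X\le4\rho'n$. Hence $\rho'^2\ge\sqrt n/8$. $\square$

### A.8 Proof of Theorem 5.5

For positive definite $U,V$, the parallel sum is
$$U:V=(U^{-1}+V^{-1})^{-1}=U-U(U+V)^{-1}U=U(U+V)^{-1}V.$$
It is jointly increasing and homogeneous of degree one, and it is at most $U$ and at most $V$. Put $k=\sqrt{n/r}$, and write $\bar C=C\otimes I$.

We first build a metric whose gradient term is controlled by the rows and whose comparator term is controlled by the columns.

**A monotone fixed point.** For $Y\succ0$ of size $n^2$, minimize over $n\times n$ matrices $C\succ0$ the function
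$$J(C,Y)=\log\det C+\operatorname{tr}C^{-1}-n+\frac1k\big[\log\det(\bar C+Y)-\log\det\bar C\big].$$
The bracket is nonnegative, and the remaining part is nonnegative and coercive. So a minimizer exists, and the minimum value $\Psi(Y)$ is nonnegative. Setting the gradient to zero and multiplying by $C$ on both sides gives
$$C=I+\tfrac1kL(\bar C:Y).\tag{11}$$

Suppose that $C,C'\succ0$ solve (11) for $Y\preceq Y'$. Let $\mu$ be the least number with $C\preceq\mu C'$. If $\mu>1$, then (11) gives
$$C\preceq I+\tfrac\mu kL(\bar C':Y')=\mu C'-(\mu-1)I,$$
which contradicts the minimality of $\mu$. Hence the solution $C(Y)$ is unique and increasing in $Y$. It satisfies $I\preceq C(Y)\preceq I+L(Y)/k$.

For $H\succ0$ and $\lambda>0$, set
$$Y_\lambda=kH/\lambda^2,\qquad C_\lambda=C(Y_\lambda),\qquad D_\lambda=I+krR(H)/\lambda^2,$$
$$A(H)=\int_0^\infty(I-C_\lambda^{-1})\,d\lambda,\qquad B(H)=\int_0^\infty(I-D_\lambda^{-1})\,d\lambda=\frac\pi2\sqrt{kr}\,R(H)^{1/2}.$$
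The matrix $M_L(H)=A(H)\oplus B(H)$ is increasing in $H$ and homogeneous of degree $1/2$.

**The comparator term.** By (11),
$$\operatorname{tr}(I-C_\lambda^{-1})=\tfrac1k\operatorname{tr}\big((\bar C_\lambda+Y_\lambda)^{-1}Y_\lambda\big)\le\tfrac1k\operatorname{tr}\big((I+Y_\lambda)^{-1}Y_\lambda\big).$$
Integration gives $\operatorname{tr}A(H)\le\frac\pi{2\sqrt k}\operatorname{tr}H^{1/2}$. Next, $2\operatorname{tr}H^{1/2}\le\operatorname{tr}U+\operatorname{tr}(HU^{-1})$ for every $U\succ0$. Taking $U=I\otimes(R(H)/n)^{1/2}$ shows that $\operatorname{tr}H^{1/2}\le\sqrt n\operatorname{tr}R(H)^{1/2}$. By (1) and the choice of $k$,
$$\max_{W\in\mathcal B}w^\top M_L(H)w\le\pi(nr)^{1/4}\operatorname{tr}R(H)^{1/2}.\tag{12}$$

**The gradient term.** Let $\tilde H_t=H_t+nI$. A matrix $G$ of rank at most $r$ satisfies $gg^\top\preceq rI\otimes G^\top G$ (Gupta et al., 2018, Lemma 9). So $H=\tilde H_t$ satisfies $H\preceq rI\otimes R(H)$, and
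$$\bar C_\lambda+Y_\lambda\preceq C_\lambda\otimes I+I\otimes(D_\lambda-I)\preceq C_\lambda\otimes D_\lambda.$$
The matrices $P_\lambda=C_\lambda^{-1}\otimes D_\lambda^{-1}$ increase from $0$ to $I$ as $\lambda$ runs over $(0,\infty)$. They satisfy $I-P_\lambda\preceq(I-C_\lambda^{-1})\oplus(I-D_\lambda^{-1})$. By Fubini's theorem,
$$\int\lambda\,dP_\lambda=\int(I-P_\lambda)\,d\lambda\preceq M_L(H),\qquad\int\lambda^{-1}dP_\lambda=\int\lambda^{-2}P_\lambda\,d\lambda.$$
The block matrix $\int\begin{pmatrix}\lambda&1\\1&\lambda^{-1}\end{pmatrix}\otimes dP_\lambda$ is PSD. Taking its Schur complement gives $(\int\lambda\,dP_\lambda)^{-1}\preceq\int\lambda^{-1}dP_\lambda$. Therefore
$$M_L(H)^{-1}\preceq\int_0^\infty\lambda^{-2}(\bar C_\lambda+Y_\lambda)^{-1}\,d\lambda.\tag{13}$$

The function $J(C,\cdot)$ is concave. Using the minimizer at time $t$ as a candidate at time $t-1$ gives, with $C_\lambda,Y_\lambda$ evaluated at $\tilde H_t$,
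$$\lambda^{-2}g_t^\top(\bar C_\lambda+Y_\lambda)^{-1}g_t\le\Psi(k\tilde H_t/\lambda^2)-\Psi(k\tilde H_{t-1}/\lambda^2).$$
The bracket in $J$ is at most $\operatorname{tr}(\bar C^{-1}Y)$. The candidate $C=I+L(H)/\lambda^2$ therefore gives $\Psi(kH/\lambda^2)\le\log\det(I+L(H)/\lambda^2)$. Sum over $t$, apply (13), and use $\int_0^\infty\log(1+a^2/\lambda^2)\,d\lambda=\pi a$. We obtain
$$\sum_tg_t^\top M_L(\tilde H_t)^{-1}g_t\le\pi\operatorname{tr}L(\tilde H_T)^{1/2}.\tag{14}$$

**Combining the two axes.** Let $N_L(H)=M_L(H):(L(H)^{1/2}\otimes I)$. By (1) and (12),
$$\max_{W\in\mathcal B}w^\top N_L(H)w\le\pi(nr)^{1/4}K_1(H).$$
By (14) and the concavity argument of (7),
$$\sum_tg_t^\top N_L(\tilde H_t)^{-1}g_t\le(\pi+2)\operatorname{tr}L(\tilde H_T)^{1/2}.$$
Define $N_R$ by exchanging rows and columns, and let $M=N_L+N_R$. Since $M^{-1}$ is at most both $N_L^{-1}$ and $N_R^{-1}$,
$$\max_{W\in\mathcal B}w^\top M(\tilde H_T)w\le2\pi(nr)^{1/4}K_1(\tilde H_T),\qquad\sum_tg_t^\top M(\tilde H_t)^{-1}g_t\le(\pi+2)K_1(\tilde H_T).$$

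Finally, take $F(H)=(nr)^{1/8}M(H+nI)^{-1}$. This is a monotone rule. Since $\|g_t\|^2\le n$, we have $\tilde H_t\preceq2\tilde H_{t-1}$, and homogeneity of $M$ gives $X_{t-1}\preceq\sqrt2X_t$. Also, $K_1(\tilde H_T)\le K_1(H_T)+n^2$. Substituting in (5),
$$\operatorname{Reg}_T\le\Big(\pi+\frac{\pi+2}{\sqrt2}\Big)(nr)^{1/8}K_1(\tilde H_T)\le7(nr)^{1/8}\big(K_1(H_T)+n^2\big).\qquad\square$$
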